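# Per-Token Proposal Optimization Is Hard, Even Near Perfect Acceptance

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai [2026] characterizes the round complexity of token-by-token speculative decoding through $\sigma_{L,B}$, the best expected accepted length over mixtures of $B$ length-$L$ proposals from a given family. The characterization assumes that an optimal mixture can be selected. We determine, up to absolute constants, how much of this rate is attainable in polynomial time in the worst case.

Suppose that $\sigma_{L,B}\ge(1-\varepsilon)L$ and that the selector may use $KB$ branches, and put $\Lambda=\min\{L,K,\varepsilon^{-2}\}$. A randomized algorithm that optimizes path-level overlap finds a mixture with $\sigma_L+1\ge c\Lambda$. Conversely, for all fixed parameters with $C\Lambda<(1-\varepsilon)L$, it is NP-hard to distinguish $\sigma_{L,B}\ge(1-\varepsilon)L$ from $\sigma_{L,KB}\le C\Lambda$. The hard instances have an i.i.d. uniform target, and their alphabet and proposal family grow with the input.

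Speculative decoding complexity is therefore NP-hard to approximate within a factor of order $L$, which is the trivial factor. This holds even with unrestricted branching, where the block-verification rate can be optimized to expected additive error one. For binary tokens, growing $L$, and proposals given by circuits, the optimal per-token rate is NP-hard to approximate within $L^{1-\gamma}$ for every fixed $\gamma\in(0,1)$.

## 1 Introduction

If a nearly perfect draft can be mixed from the available proposals, can a good one be found? Speculative decoding [Leviathan et al., 2023, Chen et al., 2023] saves target calls by accepting a prefix of a drafted block. Dai [2026] proves that clipped-ratio decoders need $\Theta(T/(\sigma_{L,B}+1))$ rounds for $T\ge L$ tokens, provided the rates at reachable states are positive and comparable. The upper bound assumes exact proposal optimization, or an optimization tolerance that is left unquantified. We show that an efficient optimizer can be forced to lose the whole speedup, up to a constant.

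**Two objectives.** A mixture $Q$ can be scored against the target $P$ by its per-token rate or its path-level overlap:

$$\sigma_L(P,Q)=\sum_{t=1}^L\sum_{h\in\Sigma^t}\prod_{s=1}^t\min\{P(h_s\mid h_{<s}),Q(h_s\mid h_{<s})\},\tag{1}$$

$$\Omega_L(P,Q)=\sum_{t=1}^L\sum_{h\in\Sigma^t}\min\{P(h),Q(h)\}.\tag{2}$$

The first is the mean accepted length under the standard verifier, TokenVerify. The second can greatly overestimate the first, but it is concave in the mixture weights.

**Per-token optimization is hard.** Fix any sufficiently large $L$, take the uniform target, and let the alphabet and proposal family be the input. It is NP-hard to tell whether some $B$-branch mixture is accepted in full, or every such mixture has rate below an absolute constant. Removing the branch budget does not make the problem easy: rate $0.99L$ is still NP-hard to distinguish from constant rate (Theorem 2).

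**How much can be recovered?** Suppose $\sigma_{L,B}\ge(1-\varepsilon)L$, and allow $KB$ branches. Unless $\mathrm{NP}=\mathrm{RP}$, the best value of $\sigma_L+1$ that a randomized polynomial-time selector can guarantee is

$$\Theta\big(\min\{L,\;K,\;\varepsilon^{-2}\}\big).\tag{3}$$

The constants are absolute, and the cases $\varepsilon=0$ and $K=\infty$ are included (Theorem 1 and Corollary 3). The selector attaining (3) optimizes $\Omega_L$ and never evaluates $\sigma_L$.

**A zero test.** The reduction rests on a family of drafts $U_v$ that is affine in a vector $v$ and stays within a factor two of uniform. TokenVerify accepts $U_0$ in full. For each fixed $v\ne0$, it accepts a number of tokens bounded independently of $L$ (Lemma 3). The verifier can thus be made to test linear equations in the mixture weights.

**Why this matters.** Accepted length is a natural objective for fitting a drafter, and mixture weights are among the simplest parameters to fit. Already in this setting, no efficient method improves on the path-level surrogate by more than a constant factor in the worst case, unless $\mathrm{NP}=\mathrm{RP}$.

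**Outline.** Section 2 sets up the model. Section 3 gives the algorithm, Section 4 the zero test, and Section 5 the matching hardness. Section 6 treats decoding rounds, binary tokens, and fixed precision. Section 7 discusses earlier work. Full proofs are in Appendices A–D.

## 2 Preliminaries

**Path laws.** For a law $P$ on $\Sigma^L$, $P(h)$ is the probability of the prefix $h$. The product in (1) is the *meet mass* $m(h)$. It equals one on the empty prefix and zero once any factor vanishes. Write

$$A_t=\sum_{|h|=t}m(h),\qquad d_t=\mathrm{TV}(P_{\le t},Q_{\le t}),\qquad r(h)=\mathrm{TV}\big(P(\cdot\mid h),Q(\cdot\mid h)\big).$$

Then $\sigma_L=\sum_tA_t$ and $\Omega_L=\sum_t(1-d_t)$. Moreover,

$$m(h)\le\min\{P(h),Q(h)\},\qquad \sum_xm(hx)=m(h)(1-r(h)).\tag{4}$$

In particular $\sigma_L\le\Omega_L$. We write $U$ for the uniform path law, with length understood from context.

**Mixtures.** For a family $\mathcal Q=\{Q_1,\dots,Q_n\}$ and a probability vector $\alpha$, let $Q_\alpha=\sum_i\alpha_iQ_i$. A *$B$-branch mixture* has at most $B$ nonzero weights. The suprema of (1) and (2) over these mixtures are $\sigma_{L,B}$ and $\Omega_{L,B}$. The subscript $\infty$ means that the number of branches is unrestricted.

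Throughout, $K\in\{1,2,\dots\}\cup\{\infty\}$, the number $\varepsilon\in[0,1)$ is rational, and

$$\Lambda=\min\{L,K,\varepsilon^{-2}\},\qquad 0^{-2}=\infty .$$

**Rounds and SDC.** We use the model of Dai [2026]. An *admissible* round selects a mixture, draws a draft, and accepts a prefix of length $\tau$. For each $h$, the probability that the draft begins with $h$ and $\tau\ge|h|$ must be at most $m(h)$. The round emits $\tau+\mathbf 1\{\tau<L\}$ tokens, so its mean output is at most $\sigma_L+1$. TokenVerify attains $\mathbb E\tau=\sigma_L$.

The speculative decoding complexity $\mathrm{SDC}_{B,L}(T)$ is the infimum of the expected number of admissible $B$-branch rounds needed to produce $T$ exact target tokens. For an i.i.d. target with $\sigma_{L,B}>0$, Theorems 1 and 2 of Dai [2026] give

$$\frac{T}{\sigma_{L,B}+1}\le\mathrm{SDC}_{B,L}(T)\le\frac{T+L-1}{\max\{1,\sigma_{L,B}\}}.\tag{5}$$

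**Computation.** Our algorithm needs samples from $P$ and exact rational prefix probabilities under $P,Q_1,\dots,Q_n$. Its running time is polynomial in $n$, $L$, and the bit length of these values. Except in Corollary 4, the hardness results fix $L$ and supply all laws as complete tables.

## 3 Path-Level Suffices: Rate of Order $\Lambda$ in Polynomial Time

We first show that high overlap forces a large per-token rate. No absolute continuity is assumed.

**Lemma 1 (Path-to-token transfer).** *For all $P,Q$ and $1\le t\le L$,*

$$1-A_t\le\tfrac14+5d_t\sqrt t .$$

*Consequently, if $\Omega_L(P,Q)\ge(1-\zeta)L$ with $\zeta>0$, then*

$$\sigma_L(P,Q)+1\ge\min\Big\{\frac L4,\frac1{3200\,\zeta^2}\Big\}.$$

*Proof sketch.* Rejections are controlled by the increments of the martingale $(P-Q)/(P+Q)$. With probability at least $3/4$ it stays within $4d_t$ of zero, and its expected quadratic variation before leaving that interval is at most $8d_t^2$. Cauchy–Schwarz gives the factor $\sqrt t$. See Appendix A. □

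The next tool is a linear program followed by standard randomized rounding.

**Lemma 2 (Optimizing the overlap).** *A randomized polynomial-time algorithm returns a $KB$-branch mixture $\widehat Q$ with*

$$\mathbb E\,\Omega_L(P,\widehat Q)\ge\Omega_{L,B}-L/\sqrt K-1 .$$

**Theorem 1 (Achievable rate).** *Suppose $\Omega_{L,B}\ge(1-\varepsilon)L$, as is the case whenever $\sigma_{L,B}\ge(1-\varepsilon)L$. With probability at least $2/3$, the mixture of Lemma 2 satisfies*

$$\sigma_L(P,\widehat Q)+1\ge2^{-18}\Lambda .$$

*The algorithm does not need to know $\varepsilon$.*

For comparison, the mean accepted length of block verification [Sun et al., 2025; see Thomas et al., 2026, Eq. (21)] is

$$\beta_L(P,Q)=\sum_{t=1}^L\mathbb E_{Y\sim P}\min_{0\le s\le t}\frac{Q(Y_{\le s})}{P(Y_{\le s})}.$$

**Proposition 1 (The block rate is easy without a branch budget).** *A randomized polynomial-time algorithm returns an unrestricted mixture $\widehat Q$ with $\mathbb E\,\beta_L(P,\widehat Q)\ge\max_\alpha\beta_L(P,Q_\alpha)-1$.*

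## 4 Per-Token Is Brittle: A Zero Test Inside a Near-Uniform Draft

Call maps $\xi_1,\dots,\xi_D:\Sigma\to\{\pm1\}$ a *sign system* if they are unbiased and four-wise independent under a uniform token.

**Lemma 3 (Zero test).** *There is an absolute constant $C_0$ with the following property. For every sign system, every $L$, and every $\theta\in\{1,\frac12,\frac14,\dots\}$, there are laws $U_v$ on $\Sigma^L$, indexed by $v\in\mathbb R^D$ with $\|v\|_1\le3$, such that:*

1. *The map $v\mapsto U_v$ is affine, and $|U_v(h)/U(h)-1|\le\|v\|_1/6$ for every prefix $h$. In particular $U_0=U$.*
2. *For $v\ne0$,*

$$\sigma_L(U,U_v)\le C_0\,\theta^{-2}\Big(1+\frac{\theta^4}{\|v\|_2^4}\Big).$$

*Proof sketch.* The density of $U_v$ is $1+\langle v,W_t\rangle/6$, where the coordinates of $W_t$ are martingales in $(-1,1)$. Their step sizes are square-summable but not summable. The first property keeps the martingales away from the boundary. The second makes the cumulative rejection hazard grow fast enough that the survival probabilities are summable. See Appendix B. □

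The one-dimensional case shows that Lemma 1 has the correct order.

**Corollary 1 (The transfer is tight).** *For every $\zeta\in(0,1]$ and every $L$, there is a binary law $Q$ with $\Omega_L(U,Q)\ge(1-\zeta)L$ and $\sigma_L(U,Q)\le8C_0\zeta^{-2}$.*

Thus $(\Omega_L+1)/(\sigma_L+1)$ can have order $L$, the largest possible. Proposition 4 of Dai [2026] gives a ratio of at least $L^{\log_2(3/2)-o(1)}$ within the narrower class of fixed-precision product laws.

## 5 Per-Token Is Hard: The Matching Lower Bound

**Theorem 2 (Tight hardness).** *There is an absolute integer $C\ge1$ with the following property. Fix $L,K,\varepsilon$ with $C\Lambda<(1-\varepsilon)L$. Given $\Sigma$, $B$, and a family $\mathcal Q$ of laws on $\Sigma^L$, it is NP-hard to distinguish*

$$\sigma_{L,B}(U,\mathcal Q)\ge(1-\varepsilon)L\qquad\text{from}\qquad\sigma_{L,KB}(U,\mathcal Q)\le C\Lambda .$$

We reduce from Label Cover. An instance $G$ consists of a bipartite multigraph $(V_+\sqcup V_-,E)$, a label set $\mathcal A$, a color set $\mathcal C$, and a map $\pi_{e,w}:\mathcal A\to\mathcal C$ for each edge $e$ and endpoint $w$. A labeling satisfies $e$ if the labels of its endpoints map to the same color. The largest satisfiable fraction of edges is $\mathrm{val}(G)$. We use two published results.

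- **(LC1)** For every constant $s\in(0,1)$, it is NP-hard to distinguish $\mathrm{val}(G)=1$ from $\mathrm{val}(G)\le s$ [Arora et al., 1998, Raz, 1998].
- **(LC2)** For every constant $a>0$, the same holds for instances of size $N$, with alphabet size at most $N$, and $s=(\log N)^{-a}$ [Dinur and Steurer, 2014, Cor. 1.4].

Put $V=V_+\cup V_-$, and let $\mathrm{sgn}(w)=\pm1$ for $w\in V_\pm$. Call $G$ *normal* if $|E|$ is a power of two and $1\le\deg w\le4|E|/|V|$ for all $w$. Lemma 5 in Appendix C reduces to this case.

**Definition 1 (The family $\mathcal Q(G,\theta,p)$).** Let $G$ be normal, $L\ge2$, $\theta\in\{1,\frac12,\dots\}$, and $p\in\{0,\theta\}$.

*Coordinates.* Let $I=\{1,2\}\times\mathcal C$. The $D=|I|+2$ coordinates are the elements of $I$, a balance coordinate, and a penalty coordinate. Their unit vectors are $\mathbf e_i$, $\mathbf e_{\rm bal}$, and $\mathbf e_{\rm pen}$.

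*Alphabet.* Let $\mathbb F$ be the smallest field of characteristic two with at least $\max\{D,1/\theta\}$ elements. Assign distinct points $q_i\in\mathbb F$ to the coordinates. A token is a triple $x=(e_1,e_2,f)$, where $e_1,e_2\in E$ and $f$ is a polynomial over $\mathbb F$ of degree at most three. Under a uniform token, the values $f(q_i)$ are uniform and four-wise independent.

Set $\xi_i(x)=1$ if $f(q_i)$ lies in a fixed half of $\mathbb F$, and $\xi_i(x)=-1$ otherwise. Let $S(x)$ be the set of $i\in I$ for which $f(q_i)$ lies in a fixed subset of density $p$. Use this sign system and $\theta$ in Lemma 3.

*Proposals.* There is one proposal $Q_{w,a}$ for each $(w,a)\in V\times\mathcal A$. It picks a uniform slot $j\in\{1,2\}$. It then draws its first token $x$ by choosing $e_j$ uniformly among the edges at $w$, and choosing the other edge and $f$ uniformly and independently. With $i=(j,\pi_{e_j,w}(a))$, the remaining $L-1$ tokens follow $U_v$ for

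$$v=\mathrm{sgn}(w)\,\mathbf e_i+(-1)^j\,\mathbf e_{\rm bal}+\mathbf 1\{i\in S(x)\}\,\mathbf e_{\rm pen}.\tag{6}$$

**Lemma 4 (Completeness and soundness).** *Take the uniform target, the family $\mathcal Q(G,\theta,p)$, $B=|V|$, and $C_1=C_0+1$.*

1. *If $\mathrm{val}(G)=1$, some $B$-branch mixture has rate at least $(1-2p)L$.*
2. *If $p=\theta$, then $\sigma_{L,\infty}\le274\,C_1\theta^{-2}+16L\,\mathrm{val}(G)/\theta$.*
3. *If $p=0$ and $K<\infty$, then $\sigma_{L,KB}\le C_1\theta^{-2}(18+2^{14}\theta^4K^2)+256KL\,\mathrm{val}(G)$.*

*Proof sketch.* Given the first token, a mixture continues as $U_{\bar v}$, where $\bar v$ is the posterior mean of (6). A satisfying labeling cancels the color and balance coordinates, and it usually avoids the penalty.

When $\mathrm{val}(G)$ is small, the color coordinates can be small on typical edges only if the mixture is spread over many colors. In part 2, such a mixture almost always pays a penalty of order $\theta$. In part 3, the branch budget limits the spread. Using two independent edges lets us bound the fourth power in Lemma 3 by a product of first moments. See Appendix C. □

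Theorem 2 follows by taking $\theta^{-2}$ of order $\Lambda$ and soundness $1/L$.

## 6 Same Target, $\Theta(L)$ Gap, Hard to Tell Apart

Dai [2026] exhibits workloads with $\mathrm{SDC}=O(T/L)$ and workloads with $\mathrm{SDC}=\Theta(T)$. Deciding which regime an instance belongs to is NP-hard, even when the target ignores its context.

**Corollary 2 (SDC is inapproximable).** *Let $C_*=4C+1$, and fix $L>4C_*$ and $T\ge L$. For the uniform target, with alphabet and family as input, it is NP-hard to distinguish:*

1. *$\mathrm{SDC}_{B,L}(T)=\lceil T/L\rceil$ from $\mathrm{SDC}_{B,L}(T)\ge T/C_*$, where $B$ is part of the input;*
2. *$\mathrm{SDC}_{\infty,L}(T)\le4T/L$ from $\mathrm{SDC}_{\infty,L}(T)\ge T/C_*$.*

Every instance has $T/L\le\mathrm{SDC}\le T$, so these gaps are optimal up to constants. Changing the mixture during decoding does not avoid the obstruction.

**Corollary 3 (Selectors and adaptive decoders).** *Fix $L,K,\varepsilon$ as in Theorem 2 and any $T\ge1$, and assume $\mathrm{NP}\ne\mathrm{RP}$. Consider the instances with uniform target and $\sigma_{L,B}\ge(1-\varepsilon)L$.*

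1. *No randomized polynomial-time algorithm finds, with probability at least $1/2$ on each instance, a $KB$-branch mixture of rate greater than $C\Lambda$.*
2. *No randomized polynomial-time admissible decoder that explicitly selects rational $KB$-branch weights in each round uses at most $T/(2(C\Lambda+1))$ expected rounds on each instance.*

A gap of nearly the same order holds without a large alphabet.

**Corollary 4 (Binary tokens).** *Fix $\varepsilon,\gamma\in(0,1)$. Let the target be i.i.d. fair bits, let $L$ be given in unary, and let the proposals be given by circuits computing their prefix probabilities. It is NP-hard to distinguish $\sigma_{L,\infty}\ge(1-\varepsilon)L$ from $\sigma_{L,\infty}\le L^\gamma$, on instances with $L\to\infty$.*

**Proposition 2 (Fixed precision).** *Let $0<\eta\le1$ and $2^b\ge6|\Sigma|L^2/\eta$. The next-token probabilities of the proposals in Definition 1 can be rounded to multiples of $2^{-b}$ so that the rate of every mixture changes by a factor in $[e^{-\eta},e^\eta]$.*

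Theorem 2 therefore holds at logarithmic precision with an arbitrarily small relative change in its two thresholds. The rounding need not preserve perfect completeness.

## 7 Discussion

**Relation to optimal verification.** Yin et al. [2024], Sun et al. [2025], and Thomas et al. [2026] optimize the verifier for a given draft. Here the verifier is fixed and the draft is optimized. Proposition 1 and Theorem 2 add a computational distinction to the known comparison of accepted lengths. Over unrestricted mixtures, the block rate can be maximized almost exactly, while the token rate has no approximation factor of smaller order than $L$ unless $\mathrm{NP}=\mathrm{RP}$.

**Relation to drafter training.** Samarin et al. [2026] train drafters directly for acceptance rate, and Zhao and Cai [2026] for expected decoding rounds. Huang et al. [2026] use mixture block drafters with tree verification. Our bounds concern worst-case guarantees under single-path token verification, and they are compatible with the empirical gains of these methods.

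**Relation to adapted total variation.** Up to normalization, $1-A_t$ is the adapted total variation distance. Acciaio et al. [2025] prove $1-A_t\le(2t-1)d_t$ and show that the constant is sharp. Their bound keeps $A_t$ away from zero for $t$ of order $1/d_t$, whereas Lemma 1 does so for $t$ of order $1/d_t^2$. Beiglböck and Zona [2025] obtain square-root dependence on $t$ under a KL hypothesis, which high overlap does not supply. The stopped square-function estimate in our proof is a classical device [Burkholder, 1973].

**Relation to hardness for linear systems.** Encoding Label Cover with one variable per vertex–label pair goes back to Arora et al. [1997]. The penalty coordinate plays the role of noise in the dictatorship tests of Håstad [2001]. The moment bound for four-wise independent signs is the method of Berger [1997].

Bhaskara et al. [2015] study sparse mixtures under total variation. They obtain $O(B/\zeta^3)$ components for error $\zeta$ and suggest $B/\zeta^2$ as the right order. Lemma 2 works at that order, using rounding in the style of Raghavan and Thompson [1987], and serves here as a tool. The contributions of this paper are the zero test, the reduction built on it, and the resulting law (3).

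**Limitations.** The constants are not optimized. The hard families are artificial and contain a growing number of proposals. For fixed $L$, their alphabet also grows. As in Dai's model, each round draws afresh from a fixed family of block laws, so Corollaries 2 and 3(2) make no claim about a fixed family of autoregressive drafters conditioned on the emitted context. The algorithm uses target samples offline, and their cost is not counted as verification rounds. We do not determine the approximability of the block rate under a branch budget.

## A Proofs for Section 3: the path-level algorithm

**Proof of Lemma 1.** Put $d=d_t$. If $d=0$ then $A_t=1$, so assume $d>0$. Let $\mu=(P+Q)/2$, and for $\mu(h)>0$ define

$$X(h)=\frac{P(h)-Q(h)}{P(h)+Q(h)}.$$

Under $Y\sim\mu$, the process $X_s=X(Y_{\le s})$ is a martingale with $X_0=0$ and $\mathbb E|X_t|=d$. Write $\Delta_s=X_s-X_{s-1}$.

We have $P(h)=\mu(h)(1+X(h))$ and $Q(h)=\mu(h)(1-X(h))$. If $m(h)>0$, it follows that

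$$P(x\mid h)-Q(x\mid h)=\mu(x\mid h)\,\frac{2(X(hx)-X(h))}{1-X(h)^2}.$$

By (4), $m(h)\le\mu(h)(1-|X(h)|)\le\mu(h)(1-X(h)^2)$. Hence

$$m(h)r(h)\le\mu(h)\,\mathbb E\big[\,|\Delta_{|h|+1}|\;\big|\;Y_{\le|h|}=h\big].\tag{7}$$

Let $\lambda=4d$, and let $\nu$ be the first $s\le t$ with $|X_s|>\lambda$, or $\infty$ if there is none. Doob's inequality gives $\Pr(\nu\le t)\le1/4$.

Telescoping (4) gives $1-A_t=\sum_{|h|<t}m(h)r(h)$. If $\nu$ stops at a prefix $g$, then $g$ and its extensions contribute at most $m(g)\le\mu(g)$ to this sum. Applying (7) to all other prefixes,

$$1-A_t\le\tfrac14+\mathbb E\sum_{s\le\nu\wedge t}|\Delta_s|.\tag{8}$$

On $\{\nu\le t\}$ we have $|\Delta_\nu|\le2|X_\nu|$. Since $|X_s|$ is a submartingale, the term $s=\nu$ contributes at most $2d$.

For the other terms, let $\phi(x)=x^2$ when $|x|\le\lambda$, and $\phi(x)=2\lambda|x|-\lambda^2$ otherwise. This function is convex and differentiable, and $\phi(x)\le2\lambda|x|$. The quantities

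$$\phi(X_s)-\phi(X_{s-1})-\phi'(X_{s-1})\Delta_s,\qquad s\le t,$$

are nonnegative and equal $\Delta_s^2$ when $s<\nu$. Their expected sum is $\mathbb E\phi(X_t)\le8d^2$. By Cauchy–Schwarz, the terms $s<\nu$ contribute at most $\sqrt{8t}\,d$ to (8). Since $2+\sqrt8<5$, the first claim follows.

For the second claim, $d_t$ is nondecreasing and $\sum_td_t\le\zeta L$. Thus $d_t\le2\zeta$ for $t\le L/2$. The first claim gives $A_t\ge1/2$ whenever $t\le x:=\min\{L/2,1/(1600\zeta^2)\}$. Therefore $\sigma_L+1\ge\lfloor x\rfloor/2+1\ge x/2$. □

**Proof of Lemma 2.** Draw $Y\sim P$ and an independent uniform $t\in\{1,\dots,L\}$, and put $\ell_i=Q_i(Y_{\le t})/P(Y_{\le t})$. Then

$$F(\alpha):=\mathbb E\min\{1,\langle\alpha,\ell\rangle\}=\Omega_L(P,Q_\alpha)/L .$$

Take $J=\lceil2L^2n\ln(2Ln+1)\rceil$ independent copies of $\ell$. Let $\widehat{\mathbb E}$ denote their empirical average and $\widehat F$ the empirical objective. Fix a $B$-branch maximizer $\alpha^*$ of $F$.

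*Step 1: the empirical problem.* We construct a $KB$-branch vector $\alpha'$ with

$$\mathbb E[\widehat F(\alpha')\mid\text{samples}]\ge\widehat F(\alpha^*)-K^{-1/2}.\tag{9}$$

If $KB\ge n$, maximize $\widehat F$ over the simplex by linear programming. Otherwise, maximize

$$\widehat{\mathbb E}\min\Big\{1,\sum_i\min\{\alpha_i\ell_i,u_i\}\Big\}$$

over probability vectors $\alpha$ and vectors $u\ge\alpha$ with $\sum_iu_i=B$. This is also a linear program. Its value is at least $\widehat F(\alpha^*)$, as one sees by taking $u$ to be the indicator of a $B$-set containing the support of $\alpha^*$.

Let $(\alpha,u)$ be optimal. Draw $KB$ independent indices with probabilities $u_i/B$. Starting from $a=0$, add $\alpha_i/(Ku_i)$ to $a_i$ whenever $i$ is drawn. Then $\|a\|_1$ is a sum of independent terms in $[0,1/K]$ and has mean one. Its variance is at most $1/K$, so $\mathbb E(\|a\|_1-1)_+\le1/(2\sqrt K)$.

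Fix one sample $\ell$, and let $g=\sum_i\min\{\alpha_i\ell_i,u_i\}$. Let $\widehat g$ be the sum of $\min\{\alpha_i\ell_i,u_i\}/(Ku_i)$ over the drawn indices. These terms also lie in $[0,1/K]$. Thus $\mathbb E\widehat g=g$ and $\mathrm{Var}\,\widehat g\le g/K$, and clearly $\widehat g\le\langle a,\ell\rangle$. By concavity,

$$\min\{1,\widehat g\}\ge\min\{1,g\}-\frac{(g-\widehat g)_+}{\max\{1,g\}}.$$

The subtracted term has mean at most $\sqrt{g/K}/(2\max\{1,g\})\le1/(2\sqrt K)$.

Set $\alpha'=a/\|a\|_1$, or choose any single branch if $a=0$. Then

$$\min\{1,\langle\alpha',\ell\rangle\}\ge\min\{1,\langle a,\ell\rangle\}-(\|a\|_1-1)_+ .$$

Averaging over the samples proves (9).

*Step 2: generalization.* Round each coordinate of $(1-\frac1{2L})\alpha'$ up to a multiple of $1/(2Ln)$. The sum is at most one. Add the missing mass to a coordinate in the support, and output the resulting vector $\widehat\alpha$. It has the same support as $\alpha'$, and $\widehat F(\widehat\alpha)\ge\widehat F(\alpha')-1/(2L)$.

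The output lies in a fixed grid $\Gamma$ of at most $(2Ln+1)^n$ probability vectors. Hoeffding's lemma gives

$$\mathbb E\max_{\alpha\in\Gamma}\big(\widehat F(\alpha)-F(\alpha)\big)\le\sqrt{\frac{\ln|\Gamma|}{2J}}\le\frac1{2L}.$$

Since $\mathbb E\widehat F(\alpha^*)=F(\alpha^*)$, we obtain $\mathbb EF(\widehat\alpha)\ge F(\alpha^*)-K^{-1/2}-1/L$. □

**Proof of Theorem 1.** The nonnegative variable $1-\Omega_L(P,\widehat Q)/L$ has mean at most $\varepsilon+K^{-1/2}+1/L\le3\Lambda^{-1/2}$. By Markov's inequality, it is at most $9\Lambda^{-1/2}$ with probability at least $2/3$. Apply Lemma 1 and note that $3200\cdot81<2^{18}$. □

**Proof of Proposition 1.** In the proof of Lemma 2 with $K=\infty$, replace the integrand by $\min_{0\le s\le t}Q_\alpha(Y_{\le s})/P(Y_{\le s})$. It lies in $[0,1]$ and is a minimum of linear forms in $\alpha$ with nonnegative coefficients. The empirical problem is therefore a linear program, and Step 2 applies unchanged. □

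## B Proofs for Section 4: the zero test

**Proof of Lemma 3.** Divide the positive integers into consecutive stages $j=0,1,\dots$, where stage $j$ has $8^j\theta^{-2}$ positions. For $t$ in stage $j$, put $\delta_t=\theta4^{-j}/2$. Then

$$\delta_t\le\tfrac12,\qquad\sum_{t\ge1}\delta_t^2=\tfrac12,\qquad\sum_{t\in\text{stage }j}\delta_t=\frac{2^j}{2\theta}.\tag{10}$$

Along a path $y$, define $W_0^i=0$ and

$$W_t^i=W_{t-1}^i+\delta_t\,g_{t-1}^i\,\xi_i(y_t),\qquad g_t^i=1-|W_t^i| .$$

Under $U$, each $W^i$ is a martingale in $(-1,1)$. Hence

$$U_v(y_{\le t})=U(y_{\le t})\Big(1+\tfrac16\langle v,W_t\rangle\Big)\tag{11}$$

defines consistent positive prefix probabilities, and these satisfy part 1. From now on $v\ne0$, and expectations are under $Y\sim U$.

*Step 1: distance from the boundary.* Since $g_{t-1}^i\le1\pm W_{t-1}^i$, for either sign we can write

$$1\pm W_t^i=(1\pm W_{t-1}^i)(1+a\,\xi_i(Y_t)),$$

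where $a$ depends only on $Y_{<t}$ and $|a|\le\delta_t$. By Taylor's theorem there is an absolute constant $c_1$ such that

$$\tfrac12\big[(1+a)^{-8}+(1-a)^{-8}\big]\le1+c_1a^2\qquad(|a|\le\tfrac12).$$

By (10), $\mathbb E(1\pm W_t^i)^{-8}\le e^{c_1/2}$. Therefore $\mathbb E(g_t^i)^{-8}\le c_2:=2e^{c_1/2}$. Put

$$G_t=\Big(\sum_i\frac{v_i^2}{\|v\|_2^2}(g_t^i)^2\Big)^{1/2}.$$

Convexity of $x\mapsto x^{-4}$ gives $\mathbb EG_t^{-8}\le c_2$.

*Step 2: the rejection hazard.* For $Z=\sum_ib_i\xi_i$ with fixed coefficients, four-wise independence gives $\mathbb EZ^2=\|b\|_2^2$ and $\mathbb EZ^4\le3\|b\|_2^4$. Hölder's inequality, $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$, then gives $\mathbb E|Z|\ge\|b\|_2/\sqrt3$.

Let $r_t=r(Y_{<t})$ for the pair $(U,U_v)$. The density in (11) is at most $3/2$, so

$$r_t=\frac{\delta_t\,\mathbb E\big[\,|\sum_iv_ig_{t-1}^i\xi_i(Y_t)|\;\big|\;Y_{<t}\big]}{12\,(1+\langle v,W_{t-1}\rangle/6)}\ge\frac{\delta_t\|v\|_2G_{t-1}}{32}.$$

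Write $H_t=\sum_{s\le t}r_s$, and let $t\le L$ lie in stage $j+1$. By (10), $H_t\ge2^j\|v\|_2\bar G/(64\theta)$, where $\bar G$ is the average of $G_{s-1}$ over stage $j$. Convexity gives $\mathbb E\bar G^{-8}\le c_2$, and so

$$\mathbb EH_t^{-8}\le c_2\Big(\frac{64\,\theta}{2^j\|v\|_2}\Big)^8.\tag{12}$$

*Step 3: survival.* Let $R_t=m(Y_{\le t})/U(Y_{\le t})\in[0,1]$, so that $A_t=\mathbb ER_t$. By (4), $\mathbb E[R_t\mid Y_{<t}]=R_{t-1}(1-r_t)$. Since $(1-r)e^r\le1$, the process $R_te^{H_t}$ is a supermartingale starting at one. Cauchy–Schwarz gives

$$A_t\le\mathbb ER_t^{1/2}\le\big(\mathbb E[R_te^{H_t}]\big)^{1/2}\big(\mathbb Ee^{-H_t}\big)^{1/2}\le\big(8!\;\mathbb EH_t^{-8}\big)^{1/2}.$$

By (12), $A_t\le c_3\,16^{-j}\theta^4/\|v\|_2^4$ throughout stage $j+1$, for an absolute constant $c_3$. Stage zero contributes at most $\theta^{-2}$. Therefore

$$\sigma_L(U,U_v)\le\theta^{-2}+\sum_{j\ge0}8^{j+1}\theta^{-2}\,c_316^{-j}\frac{\theta^4}{\|v\|_2^4}=\theta^{-2}\Big(1+\frac{16c_3\theta^4}{\|v\|_2^4}\Big).$$

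Take $C_0=\max\{1,16c_3\}$. □

The numbers $W_t^i$ are dyadic rationals with $O(t\log(2t/\theta))$ bits. For rational $v$, (11) can thus be evaluated exactly in polynomial time.

**Proof of Corollary 1.** Take $\Sigma=\{0,1\}$, $D=1$, and $\xi_1(x)=(-1)^x$. Choose a power of two $\theta\in(\zeta/2,\zeta]$ and set $Q=U_v$ with $v=\theta$. Part 1 of Lemma 3 gives $d_t\le\theta/12\le\zeta$. Part 2 gives $\sigma_L\le2C_0\theta^{-2}\le8C_0\zeta^{-2}$. □

## C Proofs for Section 5: the reduction

**Lemma 5 (Normal form).** *A Label Cover instance can be made normal in polynomial time, preserving value one and at most doubling its value.*

*Proof.* Delete isolated vertices. Duplicate some edges once so that the number $M$ of edges is a power of two. This preserves value one and at most doubles the value.

Replace each vertex $w$ by clones $(w,i)$ for $0\le i<\deg w$. For each edge $(w,w')$ and each $0\le i<M$, join $(w,i\bmod\deg w)$ to $(w',i\bmod\deg w')$ with the same constraint. For each $i$ these edges form a copy of the instance, so the value does not increase. Giving each clone the label of its original shows that the value does not decrease.

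The result has $M^2$ edges and $2M$ vertices. Each clone of $w$ has positive degree at most $\deg w\,\lceil M/\deg w\rceil\le2M$, so the result is normal. □

**Proof of Lemma 4.** Fix a mixture $\alpha$, and put

$$\lambda_{w,a}=\frac{|E|\,\alpha_{w,a}}{2\deg w},\qquad\rho(e_1,e_2)=\sum_{j=1}^2\sum_{w\in e_j}\sum_a\lambda_{w,a}.$$

The probability of choosing branch $(w,a)$, slot $j$, and first token $x=(e_1,e_2,f)$ is $\lambda_{w,a}\mathbf 1\{w\in e_j\}/|\Sigma|$. Thus $Q_\alpha(x)=\rho/|\Sigma|$. When $\rho>0$, the posterior mass of a triple $(j,w,a)$ with $w\in e_j$ is $\lambda_{w,a}/\rho$. This posterior does not depend on $f$.

Let $y^\pm_{j,c}$ be the posterior mass of triples with slot $j$, vertex in $V_\pm$, and color $\pi_{e_j,w}(a)=c$. Put $\omega=y^++y^-$ and $z=y^+-y^-$. Then $\omega$ is a probability vector on $I$. Since $v\mapsto U_v$ is affine, the continuation after $x$ has law $U_{\bar v}$, where

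$$\bar v=\Big(z,\ \ \omega(\{2\}\times\mathcal C)-\omega(\{1\}\times\mathcal C),\ \ \omega(S(x))\Big).\tag{13}$$

Splitting (1) after the first token gives

$$\sigma_L(U,Q_\alpha)=\mathbb E\,\Phi(x),\qquad\Phi(x)=\min\{1,\rho\}\big(1+\sigma_{L-1}(U,U_{\bar v})\big).\tag{14}$$

Here $x$ is uniform, so $e_1,e_2,f$ are independent, and $\Phi=0$ when $\rho=0$. By Lemma 3,

$$\Phi\le L,\qquad\text{and}\qquad\Phi\le C_1\theta^{-2}\big(1+\theta^4/\|\bar v\|_2^4\big)\ \text{ if }\bar v\ne0.\tag{15}$$

*Part 1.* Let $\chi$ be a labeling that satisfies every edge. Give branch $(w,\chi(w))$ weight $\deg w/(2|E|)$. These $B$ weights sum to one, and $\lambda_{w,\chi(w)}=1/4$. Hence $\rho=1$, $z=0$, and the balance coordinate vanishes.

The vector $\omega$ is supported on two points, so $\omega(S)=0$ with probability at least $1-2p$. On that event $\bar v=0$ and $\Phi=L$.

*A common estimate for parts 2 and 3.* Label each vertex $w$ independently, choosing $a$ with probability proportional to $\alpha_{w,a}$. If all these weights vanish, use any fixed label. Let $\kappa(e)$ be the probability that $e$ is satisfied, and write $\kappa_j=\kappa(e_j)$. Then $\mathbb E\kappa_j\le\mathrm{val}(G)$.

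Fix $(e_1,e_2)$ with $\rho>0$, and let $b_j^\pm=\sum_cy^\pm_{j,c}$. The vector $y^\pm_{j,\cdot}$ is $b_j^\pm$ times the law of the random color at the corresponding endpoint of $e_j$. Since $b_j^++b_j^-\le1$,

$$4\sum_cy^+_{j,c}y^-_{j,c}=4b_j^+b_j^-\kappa_j\le\kappa_j .$$

Consequently,

$$\|z\|_2^2=\|\omega\|_2^2-4\langle y^+,y^-\rangle\ge\|\omega\|_2^2-\kappa_1-\kappa_2 .$$

Call the pair *agreeing* if $\kappa_1+\kappa_2>\|\omega\|_2^2/2$. Every other pair has $\|\bar v\|_2^2\ge\|\omega\|_2^2/2$. By (15),

$$\Phi\le C_1\theta^{-2}\big(1+4\theta^4/\|\omega\|_2^4\big)\qquad\text{for non-agreeing pairs.}\tag{16}$$

*Part 2.* Keep $(e_1,e_2)$ fixed and average over $f$. The indicators of $i\in S$ are four-wise independent with mean $\theta$. Thus $\omega(S)$ has mean $\theta$ and variance at most $\theta\|\omega\|_2^2$. Its fourth central moment is at most

$$\theta\|\omega\|_4^4+3\theta^2\|\omega\|_2^4\le4\theta\|\omega\|_2^4 .$$

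The event $\mathcal E=\{\omega(S)<\theta/2\}$ therefore satisfies

$$\Pr_f(\mathcal E)\le\min\big\{4\|\omega\|_2^2/\theta,\ 64\|\omega\|_2^4/\theta^3\big\}.\tag{17}$$

There are three contributions to $\mathbb E_f\Phi$.

- Outside $\mathcal E$, (13) gives $\|\bar v\|_2\ge\theta/2$. Hence $\Phi\le17C_1\theta^{-2}$.
- For a non-agreeing pair, (16) and the second bound in (17) give $\mathbb E_f[\Phi\mathbf 1_{\mathcal E}]\le C_1\theta^{-2}(1+256\theta)\le257C_1\theta^{-2}$.
- For an agreeing pair, $\Phi\le L$ and the first bound in (17) give $\mathbb E_f[\Phi\mathbf 1_{\mathcal E}]\le8L(\kappa_1+\kappa_2)/\theta$.

Adding these bounds and averaging over $(e_1,e_2)$ proves part 2.

*Part 3.* Suppose $\alpha$ has at most $K|V|$ nonzero weights. Let $k_j$ be the number of pairs $(w,a)$ with $w\in e_j$ and $\alpha_{w,a}>0$. Normality gives

$$\mathbb Ek_j\le K|V|\cdot\frac{\max_w\deg w}{|E|}\le4K .$$

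If one slot has $\omega$-mass below $1/4$, the balance coordinate in (13) exceeds $1/2$ in absolute value. Then $\Phi\le17C_1\theta^{-2}$.

Otherwise, each slot $j$ has mass at least $1/4$ on at most $k_j$ colors. Cauchy–Schwarz gives $\|\omega\|_2^2\ge1/(16k_j)$ for both $j$. There are two cases.

- For a non-agreeing pair, (16) gives $\Phi\le C_1\theta^{-2}(1+1024\,\theta^4k_1k_2)$.
- For an agreeing pair, $1\le32\min\{k_1,k_2\}(\kappa_1+\kappa_2)$. Hence $\Phi\le L\le32L(\kappa_1k_2+\kappa_2k_1)$.

Add the three bounds. Independence of $e_1$ and $e_2$ gives $\mathbb E[k_1k_2]\le16K^2$ and $\mathbb E[\kappa_1k_2]=\mathbb E[\kappa_2k_1]\le4K\,\mathrm{val}(G)$. Substituting these into (14) proves part 3. □

**Proof of Theorem 2.** By (LC1) and Lemma 5, it is NP-hard to distinguish normal instances of value one from normal instances of value at most $1/L$. The hypothesis implies $1\le\Lambda<L$. Thus $L\ge2$, and one of the following cases holds.

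- If $\Lambda=K<\infty$, take $p=0$ and choose $\theta$ with $K\le\theta^{-2}<4K$. Lemma 4 gives completeness $L$ and soundness at most $\big(4C_1(18+2^{14})+256\big)K$.
- If $\Lambda=\varepsilon^{-2}<\infty$, take $p=\theta\in(\varepsilon/4,\varepsilon/2]$. Lemma 4 gives completeness at least $(1-\varepsilon)L$ and soundness at most $16(274C_1+16)\varepsilon^{-2}$, for any number of branches.

Let $C$ be an integer exceeding both coefficients. The alphabet has size $|E|^2|\mathbb F|^4$ and the family has $|V||\mathcal A|$ members. For fixed $L$ and $\theta$, all tables can be written in polynomial time. □

## D Proofs for Section 6: consequences

**Proof of Corollary 2.** For part 1, use the reduction with $K=1$ and $\varepsilon=0$. In the complete case, TokenVerify accepts all $L$ tokens of the constructed mixture in every round. It therefore uses the minimum possible number $\lceil T/L\rceil$ of rounds. In the sound case, (5) gives $\mathrm{SDC}\ge T/(C+1)$.

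For part 2, take $K=\infty$ and $\varepsilon=1/2$, so that $\Lambda=4$. By (5), the two cases give $\mathrm{SDC}\le2(T+L-1)/L\le4T/L$ and $\mathrm{SDC}\ge T/(4C+1)$.

The assumption $L>4C_*$ implies the hypothesis of Theorem 2 in both parts and separates the thresholds. □

**Proof of Corollary 3.** Call a $KB$-branch mixture *good* if its rate exceeds $C\Lambda$. For rational weights, this can be checked exactly from the tables in polynomial time. Sound instances have no good mixture. An algorithm as in part 1, followed by this check, would put an NP-hard problem in RP.

For part 2, count the tokens emitted in rounds whose mixture is not good. Conditionally on the past and the selected mixture, each such round emits at most $C\Lambda+1$ tokens in expectation. Under the claimed bound on rounds, the expected count is at most $T/2$.

If the decoder never selects a good mixture, the count is at least $T$. By Markov's inequality, it selects a good mixture with probability at least $1/2$. Simulating it and checking every selected mixture contradicts part 1. □

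**Proof of Corollary 4.** Apply (LC2) with $a=1+2/\gamma$, and put $L_0=\lceil(\log N)^{2/\gamma}\rceil$. For large $N$, normalized sound instances have value at most $1/L_0$. Build the family of Definition 1 with block length $L_0$ and $p=\theta\in(\varepsilon/4,\varepsilon/2]$. Its alphabet has size $2^k$ for an integer $k=O(\log N)$.

Spell each token as $k$ bits, and put $L=kL_0$. The uniform target becomes a sequence of fair bits. A bit-prefix probability is a sum of at most $|\Sigma|$ token-prefix probabilities, so the required circuits can be constructed in polynomial time.

In the complete case, the first $k$ bits of the constructed mixture are uniform. With probability at least $1-\varepsilon$, their conditional continuation is also uniform. The bit-level rate is therefore at least $(1-\varepsilon)L$.

In the sound case, fix any mixture. A product of minima is at most the minimum of the products. Hence the bit-level meet mass of a string of whole tokens is at most its token-level meet mass. Survival probabilities decrease with depth, so the bit-level rate is at most $k(1+\sigma_{L_0,\infty})$, where $\sigma_{L_0,\infty}$ is the token-level optimum. By Lemma 4 this is $O_\varepsilon(\log N)$, which for large $N$ is at most $(\log N)^2\le L^\gamma$. □

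**Proof of Proposition 2.** Each nonzero first-token probability of a proposal is at least $1/(2|\Sigma|)$. Given its first token, a proposal continues as some $U_v$. By (11), its later conditional probabilities are at least $1/(3|\Sigma|)$.

Round each conditional row to multiples of $2^{-b}$, preserving its sum and its zeros and changing each entry by less than $2^{-b}$. This can be done by rounding all entries down and then rounding suitably many off-grid entries up instead. Each nonzero entry changes by a factor within $e^{\pm\eta'}$, where $\eta'=6|\Sigma|2^{-b}\le\eta/L^2$.

For every mixture, length-$t$ prefix probabilities then change by a factor within $e^{\pm t\eta'}$. Conditional probabilities at position $t$ change by a factor within $e^{\pm(2t-1)\eta'}$. Since $\sum_{t\le L}(2t-1)=L^2$, each product in (1) changes by a factor within $e^{\pm\eta}$, and so does their sum. □
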